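# Counting distinct elements with leading zeros and leading ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bar-Yossef, Jayram, Kumar, Sivakumar and Trevisan that the number of distinct elements in a stream over $[m]$ can be approximated within $1\pm\epsilon$, with probability $1-\delta$, in $\tilde O((1/\epsilon^2+\log m)\log(1/\delta))$ bits, where $\tilde O$ hides factors of $\log(1/\epsilon)$ and $\log\log m$. The algorithm keeps a table of maxima, and its estimate is exactly unbiased by a telescoping sum. Each item takes $O((\log m+\log(1/\epsilon))\log(1/\delta))$ word operations in the worst case.

## 1 Introduction

Consider a stream $a_1,\ldots,a_n$ of items from $[m]=\{1,\ldots,m\}$, read once and in order. Let $B$ be the set of values that appear, and let $F_0=|B|$. A randomized algorithm *$(\epsilon,\delta)$-approximates* $F_0$ if, on every stream, its output lies within $\epsilon F_0$ of $F_0$ with probability at least $1-\delta$. We measure its memory and the time it spends on an item.

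Flajolet and Martin [FM85] estimated $F_0$ from runs of zeros in ideally random hash values. Alon, Matias and Szegedy [AMS99] showed that pairwise independence is enough for a constant factor, and Gibbons and Tirthapura [GT01] reached $1\pm\epsilon$ with $O(1/\epsilon^2\cdot\log m)$ bits. Bar-Yossef *et al.* [BJK+02] turned this product into a sum. Their main result, Theorem 3, gives space $S=\tilde O((1/\epsilon^2+\log m)\log(1/\delta))$, with time per item $O(S)$ in the worst case and $O((\log m+\log(1/\epsilon))\log(1/\delta))$ amortized. Longer arguments later gave optimal space [KNW10, Bla20]. The very simple algorithm of Chakraborty, Vinodchandran and Meel [CVM22] stores whole items, so its space is again a product.

The simplest earlier proof of the additive space bound that we know is Karayel's [Kar22], which keeps the $t$ smallest hash values after rounding them. Like the original proof, it analyzes a sample whose sampling rate is determined by the data. Both proofs must control that rate, bound the collisions among the shortened names of the sampled elements, and handle small $F_0$ separately. Both algorithms also maintain a searchable set. Our first algorithm and its proof need none of these steps.

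**Results.** Theorem 1 proves Theorem 3 of [BJK+02] as stated, with the amortized time bound holding in the worst case. It therefore implies their Theorem 2 as well. Its proof consists of one identity, one union bound and one truncated second moment.

The factor hidden by $\tilde O$ in Theorem 1 is larger than the one obtained inside the proof in [BJK+02]. Section 3, which Theorem 1 does not need, gives a variant that matches that factor too. The table omits a factor $\log(1/\delta)$ throughout.

| Algorithm | Space | Time per item |
|---|---|---|
| [BJK+02, Thm. 3] | $O(\log m+\epsilon^{-2}(\log\frac1\epsilon+\log\log m))$ | $O(\log m+\log\frac1\epsilon)$, amortized |
| 1, Thm. 1 | $O(\log m+\epsilon^{-2}\log\frac1\epsilon\cdot\log\log m)$ | $O(\log m+\log\frac1\epsilon)$, worst case |
| 2, Thm. 2 | $O(\log m+\epsilon^{-2}(\log\frac1\epsilon+\log\log m))$ | $O(\log m+\log\frac1\epsilon)$, worst case |

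These bounds do not improve on [KNW10]; the contribution is the proof. We assume without loss of generality that $m\ge2$, $F_0\ge1$ and $\epsilon,\delta\le1/2$. Logarithms inside $O(\cdot)$ are at least 1, and $\lg$ has base 2. Time counts shifts, additions, comparisons, Boolean operations and memory accesses on words of $O(\log m+\log(1/\epsilon))$ bits. It excludes the one-time setup and the final readout.

Several ingredients are borrowed. Splitting the stream into buckets is from [FM85], and keeping a maximum run length in each bucket is from Durand and Flajolet [DF03]. Pairwise independent seeds for many small estimators, and the fingerprints of Section 3, appear in [BJK+02]. The truncation is the classical one from the weak law of large numbers.

Our identity, Lemma 1, is a dyadic relative of Kac's recurrence formula [Kac47]; we have not found it in the literature. The nearest precedent we know is due to Uznański [Uzn26, Lemma 3.1]. He estimates the size of a hashed set by sampling intervals of a binary tree, and his estimate is also unbiased for every fixed hash function. His number of samples grows with the square of the key length, which is too many for the present purpose.

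## 2 The first algorithm

Place a nonempty set $S$ on a circle of length $M$ and rotate it at random. Each gap between consecutive points covers the origin with probability proportional to its length. Hence $M$ divided by the length of the covering gap has mean exactly $|S|$, whatever the set. We cannot afford to store this length. It is enough, however, to know the distance from the origin to each end of the gap up to a factor of two. In binary, these two distances are given by the longest run of leading zeros and the longest run of leading ones.

Let $M=2^w$ with $w\ge1$, and write the elements of $\mathbb Z_M$ as $w$-bit strings. Let $\mathrm{zeros}(y)$ and $\mathrm{ones}(y)$ be the numbers of leading 0's and leading 1's of $y$; exactly one of them is positive. An *arc* is a set of cyclically consecutive residues. For $1\le j\le w$, put

$$A_j=\{y:\mathrm{zeros}(y)\ge j\}=\{0,\ldots,M/2^j-1\},$$
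$$A'_j=\{y:\mathrm{ones}(y)\ge j\}=\{-M/2^j,\ldots,-1\}.$$

These are disjoint arcs of length $M/2^j$, and their union is an arc of length $M/2^{j-1}$.

**Lemma 1.** *Let $S\subseteq\mathbb Z_M$ be nonempty and let $r\in\mathbb Z_M$ be uniform. Let $L$ and $R$ be the maxima of $\mathrm{zeros}(y)$ and $\mathrm{ones}(y)$ over $y\in S+r$. Then $\mathrm E[2^{\min(L,R)}]=|S|$.*

*Proof.* Let $p_j$ be the probability that $S+r$ meets a given arc of length $M/2^j$. Since $r$ is uniform, the position of the arc does not matter. Also $p_0=1$ and $p_w=|S|/M$. For $1\le j\le w$, we have $\min(L,R)\ge j$ exactly when $S+r$ meets both $A_j$ and $A'_j$. By inclusion–exclusion this has probability $2p_j-p_{j-1}$. Therefore

$$\mathrm E[2^{\min(L,R)}]=1+\sum_{j=1}^w2^{j-1}(2p_j-p_{j-1})=1+2^wp_w-p_0=|S|.\qquad\square$$

The algorithm distributes the stream among $k$ circles, rotates each one, and adds up these estimates.

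**Theorem 1.** *For all $\epsilon,\delta\in(0,1/2]$, one can $(\epsilon,\delta)$-approximate $F_0$ in one pass with*

$$O\big((\log m+\epsilon^{-2}\log(1/\epsilon)\log\log m)\log(1/\delta)\big)=\tilde O\big((1/\epsilon^2+\log m)\log(1/\delta)\big)$$

*bits of memory and $O((\log m+\log(1/\epsilon))\log(1/\delta))$ worst-case time per item.*

*Proof.* Let $w=\lceil\lg m\rceil$ and $M=2^w$. Let $k$ be a power of two, chosen below, and put $N=kM$. Fix a representation of the field with $N$ elements by $(\lg k+w)$-bit strings, and regard items and bucket numbers as field elements. Choose two functions independently.

- Let $h(x)=\alpha x+\beta$, with $\alpha\ne0$ and $\beta$ uniform. Then $h$ is injective, and it sends any two distinct items to a uniform pair of distinct values. We read $h(x)$ as a pair $(i,u)$, consisting of a *bucket* $i$ of $\lg k$ bits and a *position* $u\in\mathbb Z_M$.
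- Let $s(i)\in\mathbb Z_M$ be the last $w$ bits of $\gamma i+\eta$, with $\gamma$ and $\eta$ uniform. The rotations $s(i)$ are uniform and pairwise independent.

Each bucket has two registers $L_i$ and $R_i$, initially 0. On reading $x$, compute $(i,u)=h(x)$ and $y=u+s(i)\bmod M$, and set

$$L_i\leftarrow\max(L_i,\mathrm{zeros}(y)),\qquad R_i\leftarrow\max(R_i,\mathrm{ones}(y)).$$

The output $\tilde F_0$ is the sum of $2^{\min(L_i,R_i)}$ over the nonempty buckets, which are those with $(L_i,R_i)\ne(0,0)$.

*The mean.* Put $X_i=2^{\min(L_i,R_i)}-1$, which is 0 for an empty bucket. Then $\tilde F_0$ is $\sum_iX_i$ plus the number of nonempty buckets. Condition on $h$. The number of nonempty buckets is now fixed, and $X_i$ depends only on $s(i)$, so the $X_i$ are pairwise independent. Since $h$ is injective, Lemma 1 applied to each nonempty bucket gives $\mathrm E[\tilde F_0\mid h]=F_0$. Thus

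$$\tilde F_0-F_0=\sum_i\big(X_i-\mathrm E[X_i\mid h]\big).\tag{1}$$

*The tail.* Put $\lambda=F_0/k$ and condition on $s$ instead. If $\min(L_i,R_i)\ge j\ge1$, then two distinct elements of $B$ land in bucket $i$, one with $y\in A_j$ and one with $y\in A'_j$. Each requirement confines a hash value to a fixed set of size $M/2^j$. A union bound over ordered pairs, with $F_0\le N$, gives

$$\Pr[\min(L_i,R_i)\ge j]\le\frac{F_0(F_0-1)}{N(N-1)}\cdot\frac{M^2}{4^j}\le\frac{\lambda^2}{4^j}.$$

Taking the least $j$ with $2^j>t+1$, we obtain

$$\Pr[X_i>t]\le\lambda^2/t^2\qquad\text{for all }t>0.\tag{2}$$

*The error.* Let $T=\lambda\sqrt k$, and split $X_i=U_i+V_i$ with $U_i=\min(X_i,T)$. By (2),

$$\mathrm E[U_i^2]=\int_0^T2t\Pr[X_i>t]\,dt\le\lambda^2+\int_\lambda^T\frac{2\lambda^2}{t}\,dt=\lambda^2(1+\ln k),$$

$$\mathrm E[V_i]=\int_T^\infty\Pr[X_i>t]\,dt\le\frac{\lambda}{\sqrt k}.$$

Split the sum (1) in the same way. Given $h$, the variances of the $U_i$ add, so the first part has second moment at most $\sum_i\mathrm E[U_i^2]$. The second part has expected absolute value at most $2\sum_i\mathrm E[V_i]$. Hence

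$$\mathrm E|\tilde F_0-F_0|\le\sqrt{k\lambda^2(1+\ln k)}+2\lambda\sqrt k=\frac{\sqrt{1+\ln k}+2}{\sqrt k}\,F_0.$$

Let $k$ be the least power of two for which the last fraction is at most $\epsilon/3$, so that $k=O(\epsilon^{-2}\log(1/\epsilon))$. By Markov's inequality, the error exceeds $\epsilon F_0$ with probability at most $1/3$. By the Chernoff bound, the median of $O(\log(1/\delta))$ independent copies fails with probability at most $\delta$.

The costs of one copy are as follows.

1. The two functions, the polynomial defining the field, and the scratch space take $O(\log N)=O(\log m+\log(1/\epsilon))$ bits.
2. The $2k$ registers hold integers from 0 to $w$, and take $O(k\log\log m)$ bits.
3. An item needs two field multiplications, one scan of $y$ and one table update. With shift-and-XOR multiplication, this is $O(\log N)$ operations. $\square$

## 3 The second algorithm

The factor $\log(1/\epsilon)$ in $k$ comes from the quadratic tail (2): two elements near the origin suffice to make $X_i$ large. If each side of the origin remembers its two longest runs, the same telescoping sum gives an estimate that needs three. The variance is then bounded without truncation. In exchange, we need short fingerprints to tell a second element from a repetition of the first.

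**Theorem 2.** *For all $\epsilon,\delta\in(0,1/2]$, one can $(\epsilon,\delta)$-approximate $F_0$ in one pass with*

$$O\big((\log m+\epsilon^{-2}(\log(1/\epsilon)+\log\log m))\log(1/\delta)\big)$$

*bits of memory and $O((\log m+\log(1/\epsilon))\log(1/\delta))$ worst-case time per item.*

*Proof.* Let $k$ be the least power of two with $k\ge200/\epsilon^2$, and let $w=2\lceil\lg m\rceil$. Define $M$, $N$, $\lambda$ and $s$ as before. Now let $h$ be a uniform polynomial of degree at most 2 over the field, so that its values are 3-wise independent. Let $g:[m]\to[k]$ be a pairwise independent hash function, independent of $h$ and $s$.

For an item $x$, compute $i$ and $y$ as before. The *side* of $x$ is the first bit of $y$, and its *run* is $\max(\mathrm{zeros}(y),\mathrm{ones}(y))$. Each side of each bucket has two slots, which hold the two lexicographically largest distinct pairs $(\text{run},g(x))$ seen there. Let $L_i\ge L_i'$ be the runs stored on side 0 and $R_i\ge R_i'$ those on side 1, with 0 for an unused slot. Let $c_i$ be the minimum of 2 and the number of used slots in bucket $i$. The output is $\tilde F_0=\sum_i(c_i+X_i)$, where

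$$X_i=\big(2^{\min(L_i,R_i')}-1\big)+\big(2^{\min(L_i',R_i)}-1\big).$$

We first analyze the *ideal* execution, in which $g(x)$ is replaced by $x$, and call its output $Z$. In that execution $c_i$ is the minimum of 2 and the number of elements of $B$ in bucket $i$, so it is determined by $h$.

*The mean.* Fix an $h$ that is injective on $B$, and let $S$ be the set of positions in bucket $i$. Let $p_j$ be the expectation of $\min(2,|(S+s(i))\cap A|)$ for an arc $A$ of length $M/2^j$. Then $p_0=c_i$ and $p_w=|S|/M$. All integers $a,b\ge0$ satisfy

$$\mathbf 1[a\ge1,\,b\ge2]+\mathbf 1[a\ge2,\,b\ge1]=\min(2,a)+\min(2,b)-\min(2,a+b).$$

Apply this to the numbers of points of $S+s(i)$ in $A_j$ and in $A_j'$, and average over $s$. We get

$$\Pr[\min(L_i,R_i')\ge j]+\Pr[\min(L_i',R_i)\ge j]=2p_j-p_{j-1}.$$

Multiplying by $2^{j-1}$ and summing as in Lemma 1 gives $\mathrm E[X_i\mid h]=|S|-c_i$. So $\mathrm E[Z\mid h]=F_0$ whenever $h$ is injective on $B$. Injectivity fails with probability at most $\binom m2/N\le1/(2k)$.

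*The variance.* For either minimum to reach $j\ge1$, three distinct elements must land in prescribed arcs of length $M/2^j$ in bucket $i$. Given $s$, this has probability at most $(\lambda/2^j)^3$. Each of the two terms of $X_i$ therefore exceeds $t>0$ with probability at most $(\lambda/t)^3$, and has second moment at most

$$\lambda^2+\int_\lambda^\infty2\lambda^3t^{-2}\,dt=3\lambda^2.$$

Thus $\mathrm E[X_i^2]\le12\lambda^2$. Given $h$, the $X_i$ are pairwise independent, so $\mathrm E[(Z-\mathrm E[Z\mid h])^2]\le12F_0^2/k$. By Chebyshev's inequality,

$$\Pr\big[|Z-F_0|>\epsilon F_0/2\big]\le\frac{48}{k\epsilon^2}+\frac1{2k}.$$

*The fingerprints.* Fix $h$ and $s$. Distinct stored pairs come from distinct elements, so no stored run exceeds its ideal value, and no bucket contributes more than it does to $Z$. On each side that receives at least two elements, fix two with the largest runs. If $g$ separates them, that side stores the ideal runs. A side with fewer elements always does.

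So each bucket makes its ideal contribution except with probability at most $2/k$. It follows that $Z-\tilde F_0$ is nonnegative and has mean at most $2Z/k$ over $g$. By Markov's inequality, it exceeds $\epsilon Z/4$ with probability at most $8/(\epsilon k)$.

The failure probabilities add up to at most $57/(k\epsilon^2)<1/3$. Outside these events $Z\le2F_0$, and $|\tilde F_0-F_0|\le\epsilon F_0/2+\epsilon Z/4\le\epsilon F_0$. We again take the median of $O(\log(1/\delta))$ copies.

One copy stores three functions of $O(\log N)$ bits and $4k$ slots of $O(\log\log m+\log k)$ bits. An item needs a constant number of field operations, one scan of $y$ and comparisons with two slots, for $O(\log N)$ operations in all. $\square$

Theorem 2 also implies the remaining result of [BJK+02], their Theorem 1, which has space $O(\epsilon^{-2}\log m\log(1/\delta))$ and time $O(\log(1/\epsilon)\log m\log(1/\delta))$ per item. If $1/\epsilon\le m$, our bounds lie within these. Otherwise a vector of $m$ bits counts exactly.
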